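# The Complexity of Learning Variation in Optimality Theory

Claude

*Autonomous unpublished manuscript*

*How hard is it to learn a grammar in Optimality Theory (OT) from a language with free variation? Without variation, rankings of k constraints can be learned efficiently, and with it a nearly linear number of examples still suffices. In this work, I show that variation nevertheless makes learning computationally intractable, even when all structure is visible and optimization is easy. If some adjacent pairs of constraints are tied, every learner with o(k²) bits of memory needs exponentially many examples, and under standard cryptographic assumptions no polynomial-time learner does noticeably better than one that ignores the data. Assuming the subexponential hardness of Learning with Errors, polynomial-time learning is impossible even with two candidates per input. The results hold for partially ordered grammars and for Stochastic OT with any continuous noise. They separate ranking from weighting, and they show that probabilistic decision lists are not efficiently learnable under the same lattice assumption.*

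## 1. Introduction

If the constraints of a grammar in Optimality Theory (OT; Prince and Smolensky 1993) are allowed to tie, can the grammar still be learned? An OT **system** consists of a function GEN, which supplies candidates for each input, and a set CON of $k$ constraints, which count violations. A ranking selects the optimum by letting each constraint in turn discard the surviving candidates that do not minimize its violations. To describe a language in which one input has several outputs, the ranking must vary between evaluations. The simplest way of arranging this is given in Definition 1.

**Definition 1**

a. A **stratified grammar** $G$ is an ordered partition $S_1 \gg S_2 \gg \cdots$ of CON. At each evaluation, every stratum is independently put in uniformly random order. The resulting distribution of the optimum for input $x$ is written $G(x)$.

b. A stratified grammar is **paired** if no stratum has more than two members.

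Stratified grammars are special cases of Anttila's (1997) partially ordered grammars and limiting cases of Stochastic OT (Boersma 1997; Boersma and Hayes 2001). A lower bound for them is thus a lower bound for both of the main theories of variable ranking.

**Definition 2**

A **learner** knows the system and receives independent examples $(x,o)$, where $x$ is drawn from an arbitrary distribution $\pi$ and $o$ from $G(x)$. It returns a hypothesis $H$, which may be any randomized procedure mapping inputs to candidates. The **error** of $H$ is $\mathbb E_{x\sim\pi}\,\mathrm{TV}(H(x),G(x))$, where TV is total variation distance. The learner **attains** error $\epsilon$ if, for every $G$ and $\pi$, its error is at most $\epsilon$ with probability at least $2/3$. It is **efficient** if it and its hypothesis run in time polynomial in $k$ and $1/\epsilon$.

For total rankings the situation is well understood. Constraint Demotion makes $O(k^2)$ errors (Tesar and Smolensky 2000). Riggle (2009) showed that a shatterable set of Elementary Ranking Conditions has at most $k-1$ members, and argued from the Vapnik-Chervonenkis dimension that the difficulty of learning grows only linearly with $k$. Magri (2013) showed that algorithms for weighted constraints can be adapted to rankings, and concluded that weighting has no computational advantage.

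For variation there has been no comparable guarantee. Keller and Asudeh (2002) objected that the Gradual Learning Algorithm for Stochastic OT had no proof of correctness, and Pater (2008) found data on which it fails. The convergence theorems that followed (Magri 2012; Boersma and Pater 2016) assume a target without variation. The known hardness results have other sources: hidden structure (Eisner 2000), the search for a smallest language (Magri 2010), or optimization itself (Hao 2024). None of them excludes an efficient learner for variable input-output data.

In this article, I will show that there is no such learner, under standard assumptions, whatever form its hypotheses take. Section 2 shows that data are not the obstacle and that weighted grammars face no similar difficulty. Section 3 proves hardness for tableaux with two candidates. Section 4 proves stronger bounds for paired grammars over strictly local constraints, including an exponential bound that needs no assumption.

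## 2. Ties, Noise, and Weights

The three facts in this section follow from standard arguments. They fix the scope of the lower bounds.

In Stochastic OT, each constraint has a real ranking value. At each evaluation, independent and identically distributed noise is added to the values, and the constraints are sorted by the results.

**Lemma 1**

Fix any noise distribution without atoms. For every stratified grammar there is a Stochastic OT grammar whose distribution over rankings is within total variation distance $2^{-k}$ of it.

**Proof:** Give the members of $S_j$ the value $-j\Delta$, where $\Delta$ is so large that a noise term leaves $(-\Delta/2,\Delta/2)$ with probability at most $2^{-k}/k$. Condition on no term leaving this interval. The strata then do not overlap, and the terms remain independent and identically distributed, so the strata are ordered uniformly and independently. □

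For Gaussian or Gumbel noise these values are polynomial in $k$. On up to $2^{k/2}$ examples, a learner behaves identically for the two grammars except with probability $2^{-k/2}$. Every lower bound below therefore carries over to Stochastic OT with negligible changes in its parameters.

**Lemma 2**

A learner that returns a stratified grammar of maximum likelihood attains error $\epsilon$ from $m\ge 2\epsilon^{-2}(k\ln k+\ln 3)$ examples.

**Proof:** Any distributions $P$ and $Q$ satisfy $\sum_o\sqrt{P(o)Q(o)}\le 1-\mathrm{TV}(P,Q)^2/2$. If $H$ has error above $\epsilon$, the square root of its likelihood ratio to $G$ therefore has expectation at most $(1-\epsilon^2/2)^m$. By Markov's inequality, $H$ is at least as likely as $G$ with probability at most $e^{-m\epsilon^2/2}$. There are at most $k^k$ stratified grammars, and a union bound completes the proof. □

A MaxEnt grammar (Goldwater and Johnson 2003) has a weight vector $w$, and gives a candidate with violation vector $C(o)$ a probability proportional to $\exp(-w\cdot C(o))$.

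**Lemma 3**

Suppose that weight vectors have Euclidean norm at most $B$ and violation vectors have norm at most $V$. A learner for MaxEnt grammars can attain error $\epsilon$ from $O(B^2V^2/\epsilon^4)$ examples while storing only its current weights and their running average.

**Proof:** The log loss is convex in $w$. If $o$ is observed and $o'$ is sampled from the current grammar, then $C(o)-C(o')$ is an unbiased gradient of norm at most $2V$ (Jäger 2007). After $m$ steps of projected stochastic gradient descent, the averaged weights have expected excess loss at most $2BV/\sqrt m$ (Shalev-Shwartz and Ben-David 2014, Chapter 14). The excess loss is the mean Kullback-Leibler divergence from the target, so Pinsker's inequality bounds the expected error by $(BV/\sqrt m)^{1/2}$. Markov's inequality gives the claim. □

Logarithmically many bits per weight suffice for this learner. It is efficient whenever $B$ and $V$ are polynomial and candidates can be sampled efficiently, as they can in every system used below.

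## 3. The Hardness of Learning from Elementary Ranking Conditions

Suppose that every input has just two candidates, $+1$ and $-1$. An example then amounts to a single Elementary Ranking Condition (Prince 2002), which records the constraints that favor the winner and those that favor the loser. The highest stratum that distinguishes the candidates decides the outcome. Each candidate wins in proportion to the number of constraints in that stratum that favor it.

I will reduce Learning with Errors (LWE; Regev 2009) to this case. For a secret $s\in\mathbb Z_q^N$ and a noise distribution $\chi$, an **LWE pair** is $(a,b)$, where $a\in\mathbb Z_q^N$ is uniform, $b=\langle a,s\rangle+\eta$, and $\eta\sim\chi$.

**Assumption 1**

There are primes $q$ with $N\le q\le N^{O(1)}$, and efficiently computable symmetric distributions $\chi$ on the integers in $[-q/8,q/8]$, with the following property. No algorithm running in time $2^{O(N^{3/4}\log N)}$ distinguishes a stream of LWE pairs with uniform secret from a stream of uniform pairs, with constant advantage, for infinitely many $N$.

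For the usual discrete Gaussian noise, with its negligible tail removed, the best known attacks take time $2^{\Theta(N)}$. Subexponential assumptions of this kind are used by Diakonikolas et al. (2022) for halfspaces with Massart noise and by Vardi (2026) for juntas. The former is the closest precedent, but it lets an adversary choose the noise rate at each input. Here the grammar itself must supply every probability.

The plan is to let the preferred candidate depend on the parity of the largest of several hidden numbers. Under a suitable distribution, this parity is almost uncorrelated with any small group of the numbers. That distribution would itself betray the secret, so it will be concealed among inputs on which ties make the outcome a coin toss.

Throughout this section, $d$ is a large integer, $N=d^4$, and $\lambda=4d^2$. The elements of $\mathbb Z_q$ are identified with $0,\dots,q-1$. The first lemma adapts Beigel's (1994) argument for the function ODD-MAX-BIT.

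**Lemma 4**

There is a function $\psi:\mathbb Z_q^\lambda\to\mathbb R$, computable in time $q^{O(\lambda)}$, such that:

a. $\sum_z|\psi(z)|=1$;

b. $\sum_z\psi(z)P(z)=0$ whenever $P$ depends on fewer than $d$ coordinates;

c. the points at which $(-1)^{\max z}\psi(z)<0$ have total $|\psi|$-mass at most $2^{-(q-3)/2}$.

**Proof:** Let $\mathcal P$ be the span of the functions of fewer than $d$ coordinates. Suppose that $P\in\mathcal P$ satisfies $(-1)^{\max z}P(z)\ge1$ everywhere, and let $M_t$ be the maximum of $|P|$ on $\{0,\dots,t\}^\lambda$.

For $t\le q-3$, take a point $z$ attaining $M_t$, and choose $t'\in\{t+1,t+2\}$ so that $(-1)^{t'}$ and $P(z)$ have opposite signs. Let $h(j)$ be the average of $P$ over all ways of resetting $j$ coordinates of $z$ to $t'$. The probability that a random $j$-set meets a fixed set $S$ in a prescribed subset is a polynomial in $j$ of degree $|S|$. Hence $h$ is a polynomial of degree less than $d$.

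We have $|h(0)|=M_t$, while $h(1),\dots,h(\lambda)$ have the opposite sign and magnitude at most $M_{t+2}$. In particular, $|h'|\ge M_t$ somewhere in $[0,1]$. Now apply the inequality of Ehlich and Zeller and of Rivlin and Cheney (see Nisan and Szegedy 1994): if $h(0),\dots,h(\lambda)$ lie in an interval of length $R$ and $|h'|\ge c$ somewhere in $[0,\lambda]$, then $(\deg h)^2\ge c\lambda/(c+R)$. This gives

$$d^2\ge \frac{4d^2M_t}{2M_t+M_{t+2}},$$

so $M_{t+2}\ge2M_t$. Because $M_0\ge1$, it follows that $M_{q-1}\ge2^{(q-1)/2}$.

Put $K=2^{(q-3)/2}$. The compact convex set of functions with $1\le(-1)^{\max z}P(z)\le K$ is thus disjoint from $\mathcal P$. Some $\psi$ orthogonal to $\mathcal P$ therefore has positive inner product with every member of that set. The least such inner product is the mass of the correctly signed points minus $K$ times the mass of the others. Normalizing $\psi$ gives (a), (b), and (c), and $\psi$ can be found by linear programming. □

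The hidden numbers will be read with short keys derived from the secret. Split $s$ into pieces $s_0,\dots,s_{d-1}\in\mathbb Z_q^{d^3}$.

**Definition 3**

The **key** at a point $\xi\in\mathbb Z_q$ is $\sigma_\xi=\sum_j\xi^js_j$. A **probe** at $\xi$ is a pair $(\alpha,\beta)\in\mathbb Z_q^{d^3}\times\mathbb Z_q$, and its **value** is $\langle\alpha,\sigma_\xi\rangle+\beta$. A **gate** consists of $d$ probes at distinct points. It **passes** if all their values lie in $I=\{0,\dots,\lfloor q/(4d)\rfloor\}$.

Let $g(v)=q\,\chi(\lfloor q/2\rfloor-v)$, with the argument read modulo $q$. This function has mean 1 on $\mathbb Z_q$ and vanishes for $0\le v\le q/4$. It therefore vanishes on the sum of the values of any gate that passes. Write $\omega=e^{2\pi i/q}$. The next lemma gives two things that can be done with LWE pairs without knowing $s$.

**Lemma 5**

a. From one LWE pair, we can produce a **blocked gate** at any $d$ distinct points. This is a random gate whose density relative to the uniform distribution is $g(v_1+\dots+v_d)$, where the $v_j$ are its values. A blocked gate never passes.

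b. Let $\Phi(v)=\sum_c\hat\Phi(c)\,\omega^{c\cdot v}$ be a real function on $\mathbb Z_q^M$. Suppose that $\sum_c|\hat\Phi(c)|\le1/2$, and that $\hat\Phi(c)=0$ unless $c$ has at least $d$ nonzero entries. From one LWE pair, in time $q^{O(M)}$, we can produce uniform probes at any $M$ distinct points and a label $y=\pm1$ whose mean, given the probes, is $\Phi$ of their values. If the pair is uniform instead, then $y$ is a fair coin independent of the probes.

**Proof:** Let the points be $\xi_j$, and let $c$ have at least $d$ nonzero entries. Because Vandermonde matrices are invertible, the linear map

$$(\alpha_j)_j\longmapsto\sum_jc_j\,(\alpha_j,\xi_j\alpha_j,\dots,\xi_j^{d-1}\alpha_j)$$

is onto $\mathbb Z_q^N$. Given $(a,b)$, choose $(\alpha_j)$ uniformly among the preimages of $a$. The $\alpha_j$ are then jointly uniform and independent of $\eta$, and

$$b=\sum_jc_j\langle\alpha_j,\sigma_{\xi_j}\rangle+\eta. \tag{1}$$

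For (a), take every $c_j=1$ and choose the $\beta_j$ uniformly subject to $\sum_j\beta_j=\lfloor q/2\rfloor-b$. By Equation (1), the gate is uniform subject to its values summing to $\lfloor q/2\rfloor-\eta$. This gives the stated density.

For (b), let $\kappa=\mathbb E\,\omega^\eta$, which is real and at least $\cos(\pi/4)>1/2$. Select $c$ with probability $|\hat\Phi(c)|/\kappa$. With the remaining probability, output uniform probes and a fair coin. If $c$ is selected, choose the $\alpha_j$ as above and the $\beta_j$ uniformly, and draw $y$ with mean

$$\mathrm{Re}\left(\frac{\hat\Phi(c)}{|\hat\Phi(c)|}\,\omega^{\,b+c\cdot\beta}\right).$$

By Equation (1), the exponent is $c\cdot v+\eta$. The probes are independent of $c$ and $\eta$, so averaging over these gives $\mathrm{Re}\sum_c\hat\Phi(c)\omega^{c\cdot v}=\Phi(v)$. If $b$ is uniform, averaging over $b$ gives 0. □

The use of a conjunction that one kind of example never satisfies follows Daniely and Shalev-Shwartz (2016). The enumeration of all short keys in the next definition is a device also used by Vardi (2026). Put

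$$M=\lambda(d+1),\qquad J=2^\lambda q^M,\qquad \delta=\frac1{2J+1}.$$

Fix $M$ distinct points $\xi_{i,j}$ for $1\le i\le\lambda$ and $0\le j\le d$. This is possible because $M\le d^4\le q$.

**Definition 4**

An input $x$ consists of $\lambda$ **blocks**. Block $i$ contains a probe at $\xi_{i,0}$, called its **selector**, and for each $t\in\mathbb Z_q$ a gate $(i,t)$ at the points $\xi_{i,1},\dots,\xi_{i,d}$. For all $i$, $t$, and $1\le j\le d$, and all possible keys $\sigma,\sigma'\in\mathbb Z_q^{d^3}$, there are the following **tests**.

- $A(i,t,\sigma)$ holds if the selector of block $i$, read with key $\sigma$, has value $t$.
- $B(i,t,j,\sigma,\sigma')$ holds if $A(i,t,\sigma)$ holds and probe $j$ of gate $(i,t)$, read with key $\sigma'$, has a value outside $I$.

For each test, CON contains $J+1$ constraints violated by candidate $-1$ when the test holds and $J+1$ violated by candidate $+1$ when it holds. There are no other violations.

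This system does not depend on $s$, and it has $k=2^{\Theta(d^3\log q)}$ constraints. Given $s$, let $u_i$ be the value of the selector of block $i$. Call $x$ **open** if gate $(i,u_i)$ passes for every $i$. Define $f(x)=(-1)^{\max u}$ if $x$ is open, and $f(x)=0$ otherwise.

**Lemma 6**

For every $s$ there is a stratified grammar $G_s$ under which the optimum for $x$ has mean $\delta f(x)$.

**Proof:** Consider the tests whose keys are the true ones. At the top, place one stratum for each such $B$-test, containing one constraint of each kind. Next, in decreasing order of $t$, place one stratum for each such $A$-test, containing $J+1$ constraints that favor $(-1)^t$ and $J$ that oppose it. Put all other constraints at the bottom.

If $x$ is not open, a $B$-stratum decides and the mean is 0. If $x$ is open, none of these $B$-tests holds, and an $A$-stratum with $t=\max u$ decides. □

The central step is to sample from $G_s$ without knowing which inputs are open. Let $\theta=q^{-1}(|I|/q)^d$.

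**Lemma 7**

*Simulation Lemma.* There is a procedure, running in time polynomial in $k$, that turns pairs into examples $(x,y)$ as follows.

a. Given LWE pairs, $x$ is open with probability $\theta^\lambda$, and $(x,y)$ is within total variation distance $2^{-(q-3)/2}$ of an example of $G_s$ with the same distribution of $x$.

b. Given uniform pairs, $y$ is a fair coin independent of $x$.

**Proof:** Let $g_{i,t}$ be $g$ applied to the sum of the values of gate $(i,t)$. Let $p_{i,t}$ be 1 if $u_i=t$ and gate $(i,t)$ passes, and 0 otherwise. When the values are uniform, $g_{i,t}$ has mean 1 and $p_{i,t}$ has mean $\theta$. For $z\in\mathbb Z_q^\lambda$ and a set $S$ of blocks, define

$$T_{z,S}=\prod_{i\in S}(p_{i,z_i}-\theta g_{i,z_i})\prod_{i\notin S}\theta g_{i,z_i},\qquad \Phi_z=\delta\,\mathrm{sgn}\,\psi(z)\sum_{|S|\ge d}T_{z,S}.$$

The function $\Phi_z$ depends only on the values of the selectors and the gates $(i,z_i)$. These are $M$ probes at distinct points. Each factor with $i\in S$ has mean zero over the values in its own block, so every frequency occurring in $\Phi_z$ is nonzero in at least $d$ blocks. Because $0\le\theta g\le1$, every factor has magnitude at most 1. Thus $|\Phi_z|\le\delta2^\lambda$ and $\sum_c|\hat\Phi_z(c)|\le\delta J\le1/2$, and Lemma 5b applies.

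The procedure draws $z$ with probability $|\psi(z)|$. It makes each gate $(i,t)$ with $t\ne z_i$ a blocked gate, using a fresh pair each time. It then produces the remaining probes and the label by applying Lemma 5b to $\Phi_z$ and one more pair. Claim (b) is immediate.

For (a), the density of $x$ given $z$, relative to the uniform distribution, is

$$D_z=\prod_i\prod_{t\ne z_i}g_{i,t}.$$

The overall density is $D=\sum_z|\psi(z)|D_z$, and

$$D\cdot\mathbb E[y\mid x]=\delta\sum_{|S|\ge d}\ \sum_z\psi(z)\,D_z\,T_{z,S}. \tag{2}$$

Fix $x$. In the product $D_zT_{z,S}$, a block $i\notin S$ contributes $\theta\prod_tg_{i,t}$, which does not involve $z_i$. The product therefore depends only on the coordinates of $z$ in $S$. By Lemma 4b, the inner sum vanishes when $|S|<d$, so we may extend the outer sum in Equation (2) to all $S$. Because $\sum_ST_{z,S}=\prod_ip_{i,z_i}$, this gives

$$D\cdot\mathbb E[y\mid x]=\delta\sum_z\psi(z)\,D_z\prod_ip_{i,z_i}.$$

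If $x$ is not open, the right side is 0. If $x$ is open, it is $\delta\psi(u)D_u$. In the open case, every $g_{i,u_i}$ is 0, so $D_z=0$ for all $z\ne u$, and $D=|\psi(u)|D_u$. Wherever $D>0$, the mean of $y$ is therefore $\delta\,\mathrm{sgn}\,\psi(u)$ on open inputs and 0 on the others.

An open input can arise only when $z=u$. Given any $z$, this happens with probability $\theta^\lambda$. The mean of $y$ differs from $\delta f(x)$ only if $x$ is open and $z$ is wrongly signed. Lemma 4c bounds the probability of this event, and Lemma 6 completes the proof. □

**Theorem 1**

Under Assumption 1, no efficient learner attains error $k^{-2}$ on stratified grammars, even when every input has two candidates and every constraint assigns at most one violation.

**Proof:** Suppose there were such a learner. Run it, within its time bound, on examples from Lemma 7 to obtain $H$. Then estimate $\mathbb E[y\,H(x)]$ on fresh examples. If the pairs are uniform, this expectation is 0.

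Suppose instead that the examples come exactly from $G_s$. Because $\theta^\lambda\ge q^{-M}\ge1/J$ and $k\ge4(2J+1)$, we have $k^{-2}\le\delta\theta^\lambda/4$. Let $h(x)$ be the mean of $H(x)$. With probability at least $2/3$, $\mathbb E|h-\delta f|\le2k^{-2}$, and then

$$\mathbb E[y\,H(x)]=\delta\,\mathbb E[fh]\ \ge\ \delta(\delta\theta^\lambda-2k^{-2})\ \ge\ \delta^2\theta^\lambda/2\ \ge\ k^{-3}.$$

Thus $k^7$ fresh examples separate the two cases with constant advantage.

Only $k^{O(1)}=2^{O(d^3\log d)}$ examples are used, while $q\ge d^4$. Replacing exact examples by those made from LWE pairs therefore changes the advantage by $o(1)$. The same is true of carrying out the real arithmetic to $N$ bits. The distinguisher runs in time $k^{O(1)}=2^{O(N^{3/4}\log N)}$, contrary to Assumption 1. □

A **probabilistic decision list** is an ordered list of Boolean variables, each with a probability, in which the first true variable determines the probability of a positive label. Kearns and Schapire (1994) gave an efficient learner for lists whose probabilities obey a monotonicity condition. To my knowledge, the unrestricted case has remained open.

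**Corollary 1**

Under Assumption 1, probabilistic decision lists cannot be learned to mean absolute error $\epsilon$ in time polynomial in $1/\epsilon$ and the number of variables. This holds even for lists with only three distinct probabilities.

**Proof:** Take the tests as variables. The grammar in Lemma 6 is then a list with probabilities $1/2$ and $(1\pm\delta)/2$, and the proof of Theorem 1 applies unchanged. □

## 4. The Hardness of Learning in Finite-State Optimality Theory

Theorem 1 uses the smallest possible tableaux, but it relies on large strata, artificial constraints, and a small error threshold. With more candidates, all three can be avoided. The mechanism is illustrated in Example 1, where a candidate assigns a binary feature to each of two segments.

**Example 1**

| | NOINITIAL1 | NOINITIAL0 | AGREE | DISAGREE | FINAL |
|---|---|---|---|---|---|
| 00 | | * | | * | |
| 01 | | * | * | | * |
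| 10 | * | | * | | |
| 11 | * | | | * | * |

Tie the first two constraints, and tie the next two. If both pairs outrank FINAL, all four candidates are equally likely. Otherwise, 00 and 10 each have probability $1/2$, whichever pairs are ranked low. The data show whether FINAL was able to act, but nothing else about the ranking.

More generally, let the candidates be the vectors in $\mathbb F_2^r$. The **pair** for a linear form $\ell$ is a stratum of two constraints, one violated when $\ell=0$ and the other when $\ell=1$.

**Lemma 8**

Let $A$ and $B$ be lists of linear forms that together span all linear forms on $\mathbb F_2^r$, and let FINAL be violated when the form $\tau$ equals 1. Rank the pairs for $A$ above FINAL and the pairs for $B$ below it. If $\tau$ is in the span of $A$, the optimum is uniform on $\mathbb F_2^r$. Otherwise, it is uniform on $\{\tau=0\}$.

**Proof:** By induction, the survivors always form a coset of the common kernel of the forms met so far. A form that depends on the earlier ones is constant on this coset and eliminates nothing. An independent form divides the coset in half. If it belongs to a pair, each half is kept with probability $1/2$. If it belongs to FINAL, the half with $\tau=0$ is kept.

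Exactly $r$ independent forms are met. If $\tau$ is in the span of $A$, they all belong to pairs, and each candidate wins with probability $2^{-r}$. Otherwise, $r-1$ of them belong to pairs, and each candidate with $\tau=0$ wins with probability $2^{-(r-1)}$. □

A paired grammar can thus evaluate a span program (Karchmer and Wigderson 1993) while masking everything except the answer, in the manner of a randomized encoding (Ishai and Kushilevitz 2000). Constraints on adjacent segments are enough to exploit this.

**Definition 5**

The **agreement system** with $n$ segment types and $w$ features has as inputs the words $\#a_1\cdots a_t$ in which no type is repeated. GEN assigns $w$ binary features to every position, including the initial position $\#$, in all possible ways. CON contains the following $k=2nw^2+2w+1$ constraints.

a. For each type $a$ and features $f,f'$, AGREE$(a,f,f')$ is violated if the word contains $a$ and feature $f'$ of $a$ differs from feature $f$ of the preceding position. DISAGREE$(a,f,f')$ is violated if the word contains $a$ and those features are equal.

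b. For each feature $f$, two constraints penalize the two values of $f$ in the initial position.

c. FINAL is violated if feature 1 of the last position has value 1.

For fixed $w$, optima can be computed in polynomial time by dynamic programming over the $2^w$ feature bundles at each position (cf. Ellison 1994).

**Definition 6**

A **program** consists of a set $F$ of features and a permutation $\rho_a$ of the features for each type $a$. It **accepts** $\#a_1\cdots a_t$ if $\rho_{a_t}\circ\dots\circ\rho_{a_1}$ maps a member of $F$ to feature 1.

**Lemma 9**

For every program there is a paired grammar whose output is uniform over all candidates on accepted words, and uniform over the candidates that satisfy FINAL on rejected words.

**Proof:** Tie each AGREE constraint with its DISAGREE counterpart, and tie the two initial constraints for each feature. Above FINAL, place the pairs with indices $(a,f,\rho_a(f))$ and the initial pairs with $f\in F$. Place the other pairs below it.

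Fix a word, and let $y_{j,f}$ be feature $f$ of position $j$. Constraints for absent types are never violated. The remaining pairs are pairs for linear forms, and these forms span. The forms above FINAL are $y_{0,f}$ for $f\in F$ and all the sums $y_{j-1,f}+y_{j,\rho_{a_j}(f)}$. The sums link the variables into $w$ disjoint paths.

If the path ending at $\tau=y_{t,1}$ starts in $F$, adding the forms along it gives $\tau$. Otherwise, every form above FINAL vanishes on the indicator vector of that path, while $\tau$ does not. Hence $\tau$ is in the span of the higher forms exactly when the word is accepted, and Lemma 8 applies. □

The two distributions in Lemma 9 are at distance $1/2$. Their even mixture has error exactly $1/4$ and requires no data. Any improvement on it yields a predictor for the program.

**Lemma 10**

Let $b(x)\in\{0,1\}$ indicate whether a program accepts $x$. An example of the grammar in Lemma 9 can be sampled from $x$ and $b(x)$ alone. Moreover, if $H$ has error at most $1/4-\gamma$, and $h(x)$ is the probability that $H(x)$ violates FINAL, then

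$$\mathbb E\,\bigl|\min(2h(x),1)-b(x)\bigr|\le\tfrac12-2\gamma.$$

**Proof:** The first claim follows from Lemma 9. The target violates FINAL with probability $b(x)/2$, so $\mathbb E|h-b/2|\le1/4-\gamma$. Truncating $2h$ at 1 cannot move it farther from $b$. □

The unconditional bound rests on a theorem of Raz (2016, Theorem 1). There is a constant $c_0>0$ for which the following holds. Let $s\in\mathbb F_2^n$ be uniform, and let an algorithm, possibly nonuniform, read at most $2^{c_0n}$ independent samples $(x,\langle x,s\rangle)$ with $x$ uniform. If it retains at most $n^2/25$ bits between samples, it outputs $s$ with probability $O(2^{-c_0n})$.

**Theorem 2**

There is a constant $c>0$ such that, for all large $n$, the agreement system with $w=2$ and $k=8n+5$ has an input distribution and a family of paired grammars with the following property. Suppose a learner reads at most $2^{cn}$ examples, retains at most $n^2/25$ bits after each, and forms its hypothesis from its final state. For a random target in the family, its error is at most $1/4-2^{-cn}$ with probability at most $2^{-cn}$.

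**Proof:** Identify $x\in\mathbb F_2^n$ with the word listing the types $a$ with $x_a=1$ in increasing order, and let $x$ be uniform. Given $s$, let $\rho_a$ swap the two features if $s_a=1$ and fix them otherwise. With $F=\{2\}$, the program has $b(x)=\langle x,s\rangle$. By Lemma 10, Raz's samples can be converted one at a time into examples for the learner.

Put $\gamma=2^{-cn}$, and suppose the learner has error at most $1/4-\gamma$ with probability $p$. In that event, the function $\phi=1-2\min(2h,1)$ satisfies

$$\mathbb E\bigl[\phi(x)(-1)^{\langle x,s\rangle}\bigr]\ge4\gamma.$$

Because $|\phi|\le1$, Parseval's identity shows that at most $1/(16\gamma^2)$ vectors have so large a coefficient. Choosing one of them at random finds $s$ with probability at least $16\gamma^2p$. All coin tosses can be fixed by averaging, so Raz's theorem gives $p=O(2^{(2c-c_0)n})$. Any $c\le c_0/4$ suffices. □

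Theorem 2 covers every learner that keeps $o(k)$ bits per constraint, whatever its update rule. For the Gradual Learning Algorithm with fixed plasticity, no assumption about precision is needed. After $m$ examples, each ranking value has at most $2m+1$ possibilities, so the whole state fits in $n^2/25$ bits when $m\le2^{n/250}$ and $n$ is large.

A learner with more memory could solve these particular instances by Gaussian elimination. To exclude all efficient learners, I follow the strategy of Kearns and Valiant (1994) and let the program compute a cryptographic function. Part (b) uses LWE decryption, as do Klivans and Sherstov (2009), with the blockwise rounding of Vardi (2026).

**Theorem 3**

Let $\gamma$ be any inverse polynomial in $k$. No efficient learner attains error $1/4-\gamma$ on paired grammars in agreement systems:

a. with five features, if there are pseudorandom functions in $\mathrm{NC}^1$;

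b. with inputs restricted to have $k^{o(1)}$ candidates, if Assumption 1 holds.

**Proof:** Suppose there were such a learner. By Lemma 10, it can be trained on labeled words. Running its hypothesis $\lceil\gamma^{-2}\rceil$ times gives an estimate $\hat h$ with $\mathbb E|\hat h-h|\le\gamma/2$. When the learner succeeds, predicting acceptance with probability $\min(2\hat h,1)$ is correct with probability at least $1/2+\gamma$. Testing this predictor on fresh data distinguishes the labels of a program from independent fair coins in time polynomial in $k$.

For (a), Barrington's (1989) theorem converts an $\mathrm{NC}^1$ circuit into a polynomially long sequence of instructions. Each reads one bit and selects a permutation of five elements. The product is a fixed 5-cycle $\rho$ if the circuit accepts, and the identity otherwise. Apply this to the pseudorandom function, viewed as a function of its key and its argument.

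Encode an argument as the word whose $j$th segment is $(j,v)$, where $v$ is the bit read by instruction $j$ if that bit belongs to the argument, and $v=0$ otherwise. The word does not depend on the key. For each key, give each segment the permutation that its instruction selects, and let $F=\{\rho^{-1}(1)\}$. This program computes the function, so the distinguisher contradicts pseudorandomness.

For (b), let $N=d^4$. Given a pair $(a,b)$, choose a random label $\mu\in\{0,1\}$, put $b'=b+\mu\lfloor q/2\rfloor$, and split $a$ and $s$ into pieces $a_j$ and $s_j$ of length $d^3$, for $1\le j\le d$. Form the word with segments $(0,b'),(1,a_1),\dots,(d,a_d)$. If the pair is uniform, $\mu$ is independent of this word.

For LWE pairs, identify the features with $\mathbb Z_w$, where $w=16(d+1)$. Let segment $(0,b')$ shift the features by the integer nearest $wb'/q$, and let $(j,a_j)$ shift them by the integer nearest $-w\langle a_j,s_j\rangle/q$. Modulo $w$, the total shift differs from $\mu w/2$ by at most

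$$\frac{d+1}2+\frac w8+\frac w{2q}<\frac w4.$$

Let $F$ contain the features $f$ for which $1-f$ is at distance less than $w/4$ from $w/2$. The program then accepts exactly when $\mu=1$. Here $k=2^{\Theta(d^3\log q)}$, and each word has $2^{O(d^2)}=k^{o(1)}$ candidates. The distinguisher contradicts Assumption 1. □

The hypothesis of (a) follows from the hardness of factoring Blum integers, or from the decisional Diffie-Hellman assumption (Naor and Reingold 2004).

## 5. Conclusions

The agreement systems allow three theories to be compared on the same candidates and constraints. Total rankings are learned efficiently by Constraint Demotion. MaxEnt grammars with polynomially bounded weights are learned efficiently, with nearly linear memory, by Lemma 3. Rankings with tied pairs require exponentially many examples at that memory size, and under standard assumptions they cannot be learned efficiently at all. To my knowledge, this is the first superpolynomial separation between the learnability of ranked and weighted constraints. The computational equivalence that Magri (2013) argued for in categorical grammars does not extend to variation.

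Nor can measures of capacity detect the difference. By Lemma 2, $O(k\log k)$ examples determine a stratified grammar to any fixed accuracy. The difficulty lies in extracting the grammar from them, and Theorem 1 shows that it is already present in single ranking conditions. Changing the update rule, the noise distribution, or the form of the hypothesis cannot remove it.

These are worst-case results about constraint sets that grow. They do not show that any attested pattern of variation is hard to acquire, and the error threshold in Theorem 1 is inverse polynomial rather than constant. The constructions also depend on exact or almost exact ties. Whether Stochastic OT becomes efficiently learnable when its ranking values are randomly perturbed is not settled here. Any efficient account of how variable rankings are learned will need some such restriction on the grammars, the constraints, or the distribution of inputs.
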